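\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,parskip,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\TEL}{\mathrm{TEL}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\alg}{\textup{\texttt{MC-SF}}}
\newcommand{\svf}{\textup{\texttt{SVF}}}
\newcommand{\po}{\tilde{o}}
\newcommand{\pl}{\tilde{\ell}}
\newcommand{\xhdr}[1]{\vspace{1mm}\noindent{\bf #1}}

\title{Tight Bounds for Shortest-First Scheduling of LLM Inference\\ under KV Cache Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A worker serving a Large Language Model (LLM) keeps a Key-Value (KV) cache for every request in progress, and this cache grows with each generated token. Jaillet et al.\ proposed the scheduler Memory Constrained Shortest First (\alg) for this setting. They proved that it is constant-competitive for total latency when the requests arrive together, have equal prompt sizes, and each need at most half of the memory. If output lengths are overestimated by a factor of at most $\alpha$, their proof gives the ratio $9216\,\alpha^5$.

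We make this theorem tight. First, with exact predictions, the competitive ratio of \alg{} is \emph{exactly} $2$, and the memory assumption is unnecessary. The best previous guarantees for any polynomial-time algorithm were $10.67$ for arbitrary memory and $3+o(1)$ for vanishingly small requests. Second, with inexact predictions, the ratio of \alg{} grows as $\Theta(\alpha\sqrt{\log\alpha})$, and we find the leading constant. Third, no deterministic non-preemptive algorithm has a smaller leading constant, and randomization can at most halve it. Finally, we obtain the optimal order of growth for arbitrary prompt sizes. There our analysis also lowers the best ratio for small requests and exact predictions from $3+o(1)$ to $7/3+o(1)$.
\end{abstract}

\textbf{Keywords:} LLM inference, scheduling, competitive ratio, algorithms with predictions

\section{Introduction}\label{sec:intro}

An LLM answers a prompt one token at a time, and a GPU can advance many answers in one batch. The size of a batch is limited by memory. When a backlog builds up, the scheduler's choice of which requests to admit, and when, determines how long users wait.

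\xhdr{Scheduling with a Growing Cache.} In the model of Jaillet et al.~\cite{JJ}, a request with $s$ prompt tokens occupies $s+u$ units of memory while it produces its $u$th output token. A request cannot be interrupted once it has started. The scheduler sees only a prediction of each output length, which lies between the true length and $\alpha$ times the true length. The algorithm \alg{} scans the waiting requests from the shortest prediction to the longest, and admits them as long as the predicted memory usage stays within the limit in all future rounds.

\xhdr{Our focus.} The main theorem of~\cite{JJ}, Theorem~4.3 there, states that \alg{} is $O(1)$-competitive for constant $\alpha$. It assumes simultaneous arrivals, equal prompt sizes, and a memory at least twice the predicted peak of any request. Later papers reduced the constant, mostly by designing other algorithms. We ask how good the original algorithm really is, and how much any algorithm must lose to prediction error.

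\subsection{Results Roadmap}

An instance has \emph{headroom} $k$ if the memory is at least $k$ times the largest predicted peak of a request. Every instance has headroom $1$, and~\cite{JJ} assumes headroom $2$. Section~\ref{sec:model} gives the model, Section~\ref{sec:HO} estimates the hindsight optimum, and Section~\ref{sec:alg} presents the following results. Table~\ref{tab:results} compares them with earlier work.

\xhdr{The exact ratio under exact predictions.} For equal prompts and any amount of memory, \alg{} is $2$-competitive, and this is tight (Theorem~\ref{thm:two} and Proposition~\ref{prop:tight}). The bound has no additive term and involves no limit. The proof replaces each request by a bundle of ordinary jobs on identical machines. Every request finishes under \alg{} no later than its bundle does on average, and a slowed-down optimal schedule can process all the bundles.

\xhdr{The optimal dependence on prediction error.} We identify an explicit function $\rho(\alpha)$ with $\rho(1)=2$ and $\rho(\alpha)\sim\alpha\sqrt{2\ln\alpha}$. For $\alpha\ge1.4$ and headroom $k$, the ratio of \alg{} lies between $\rho(\alpha)$ and $(1+\frac1k)\rho(\alpha)$ (Theorem~\ref{thm:pred}). As $\alpha\to\infty$, every deterministic algorithm has ratio at least $(1+\frac1k-o(1))\rho(\alpha)$, whatever its running time (Theorem~\ref{thm:hard}). The main tool is a sharp inequality for the cost of sorting by inexact predictions (Lemma~\ref{lem:order}).

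\xhdr{Arbitrary prompt sizes.} Theorem~\ref{thm:pred} also covers unequal prompts, if requests are sorted by predicted memory volume. Proposition~\ref{prop:epochs} gives the ratio $O(\rho(\alpha))$ with no assumption on either prompts or memory.

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Prompts & Predictions & Headroom & Previous bound & This paper\\
\midrule
equal & exact & any & $10.67$ \cite{FYZ} & $2$ (tight for \alg)\\
equal & exact & $2$ & $9216$ \cite{JJ}, $5$ \cite{KQYZ} & $2$ (tight for \alg)\\
equal & exact & $k\to\infty$ & $3+o(1)$ \cite{KQYZ,FLYZ} & $2$ (tight for \alg)\\
equal & factor $\alpha$ & $2$ & $9216\,\alpha^5$ \cite{JJ} & $\frac32\rho(\alpha)$ (optimal as $\alpha\to\infty$)\\
arbitrary & exact & $2$ & $5$ \cite{KQYZ} & $4$\\
arbitrary & exact & $k\to\infty$ & $3+o(1)$ \cite{KQYZ,FLYZ} & $7/3+o(1)$\\
\bottomrule
\end{tabular}
\caption{Ratios of deterministic non-preemptive algorithms for simultaneous arrivals.}\label{tab:results}
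\end{table}

\subsection{Related Work}

\xhdr{KV Cache Scheduling with Known Lengths.} For equal prompts, Feng, Yang and Zhang~\cite{FYZ} obtain the ratio $10.67$. They show that starting equal requests in lockstep wastes memory which a staggered pipeline recovers. This effect is the reason \alg{} cannot beat $2$, and we use their pipeline in Lemma~\ref{lem:pipe}. For arbitrary prompts, Wang, Ye and Zhou~\cite{WYZ} prove NP-hardness and a ratio of $40$, and Feng, Liu, Yang and Zhang~\cite{FLYZ} obtain $16$.

The closest work is that of Kong, Qi, Ye and Zhou~\cite{KQYZ}. They show that Smallest Volume First has ratio at most $1+2k/(k-1)$ with headroom $k$; the limit $3$ also appears in~\cite{FLYZ}. Lemma~\ref{lem:wait} adapts their waiting-time argument. That argument already gives the factor $2$ in the double limit of tiny requests and an unbounded backlog. A recent preprint~\cite{TA} sharpens it for bounded output lengths and gives limiting lower bounds for a class of simple schedulers. Theorem~\ref{thm:two} uses a different argument and holds on every instance.

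\xhdr{KV Cache Scheduling with Uncertain Lengths.} Chen, Ye and Zhou~\cite{CYZ} study \alg{} when all requests share one prediction interval. In our notation, they give the upper bound $\alpha(1+\alpha)/2+O(1/M)$ relative to shortest-first with known lengths, where $M$ is the memory size.\footnote{They also state the lower bound $\alpha(1+\sqrt\alpha)/2$, which is incompatible with Theorem~\ref{thm:pred} for large $\alpha$. The discrepancy lies in the last equality of their proof. The expression evaluated there is $\alpha(a+b/\alpha)(a+b)/(a^2+2ab/\alpha+b^2)$, and this is at most $2\alpha$ for all $a,b>0$.} If requests may be killed and restarted, much smaller ratios are possible: logarithmic in $\alpha$~\cite{CYZ}, and even constant without predictions~\cite{FYZ,FLYZ}. We stay in the non-preemptive model of~\cite{JJ}, and Theorem~\ref{thm:hard} shows that those guarantees cannot be obtained in it.

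\xhdr{Classical Scheduling.} We borrow three standard ideas. Mean busy times give lower bounds on total completion time~\cite{EEI,GQSSW}. Shortest-first is optimal on identical machines even against preemptive schedules~\cite{McN,Pin}. Time intervals of doubling length lose only a constant factor in completion times~\cite{HSSW}. We prove the versions that we need. Volume orderings for jobs of fixed size were analyzed by Cohen, Cohen and Zaks~\cite{CCZ}.

\section{Model}\label{sec:model}

We use the model of~\cite{JJ} with simultaneous arrivals. One worker has memory $M$, and $n$ requests are present at time $0$. Request $i$ has prompt size $s_i\ge0$ and output length $o_i\ge1$. All sizes and start times are integers, and \emph{round} $t$ is the time interval $(t-1,t]$.

\xhdr{Request and Batch Processing.} A request started at time $p_i\ge0$ runs in rounds $p_i+1,\dots,p_i+o_i$ and completes at time $c_i=p_i+o_i$. In each such round $t$ it occupies $s_i+t-p_i$ units of memory. A schedule is \emph{feasible} if the total occupation is at most $M$ in every round. The \emph{volume} of request $i$ is its occupation summed over its rounds:
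\[
\vol_i:=s_io_i+\frac{o_i(o_i+1)}2 .
\]

\xhdr{Predictions.} An algorithm knows $M$, the prompt sizes, and integer predictions $\po_i$ with
\[
o_i\le\po_i\le\alpha o_i\qquad\text{and}\qquad s_i+\po_i\le M .
\]
It learns $o_i$ at time $c_i$. It must produce a feasible schedule on every instance, with probability one if it is randomized. Our algorithms do not use $\alpha$, while our lower bounds allow $\alpha$ to be known. For an integer $k\ge1$, the instance has headroom $k$ if $M\ge k\max_i(s_i+\po_i)$.

\xhdr{Evaluation Metrics.} The total end-to-end latency of an algorithm $\mathcal A$ is $\TEL(\mathcal A):=\sum_ic_i$. Let $\OPT$ be the least total latency of a feasible schedule chosen with knowledge of all $o_i$. The competitive ratio of $\mathcal A$ on a class of instances is the supremum of $\mathbb E[\TEL(\mathcal A)]/\OPT$ over that class.

\section{Hindsight Optimal Benchmark and Volume Bounds}\label{sec:HO}

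We estimate $\OPT$ from both sides in terms of
\[
V:=\frac12\sum_{i=1}^n\sum_{j=1}^n\min\{\vol_i,\vol_j\}.
\]

\begin{lemma}\label{lem:busy}
Every instance satisfies $\OPT\ge\frac VM+\frac13\sum_io_i$.
\end{lemma}

\begin{proof}
Fix an optimal schedule. Let $\mem_i(t)$ be the occupation of request $i$ at real time $t$, and let $\bar t_i:=\frac1{\vol_i}\int_0^\infty t\,\mem_i(t)\,dt$. The midpoint of the $u$th round of request $i$ precedes $c_i$ by $o_i-u+\frac12$. Hence
\[
\vol_i\,(c_i-\bar t_i)=\sum_{u=1}^{o_i}(s_i+u)\Big(o_i-u+\frac12\Big)=\frac{s_io_i^2}2+\frac{o_i(o_i+1)(2o_i+1)}{12}\ge\vol_i\cdot\frac{o_i}3 .
\]
It remains to show $\sum_i\bar t_i\ge V/M$. For $z>0$ let $S_z:=\{i:\vol_i\le z\}$. The function $\sum_{i\in S_z}\mem_i$ takes values in $[0,M]$. Among such functions with a given integral, the first moment is least for the one that equals $M$ on an initial interval. Therefore
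\[
\sum_{i\in S_z}\vol_i\,\bar t_i\ge\frac1{2M}\Big(\sum_{i\in S_z}\vol_i\Big)^2 .
\]
Multiply by $z^{-2}$ and integrate over $z>0$. The left side becomes $\sum_i\bar t_i$, and the right side becomes $\frac1{2M}\sum_{i,j}\vol_i\vol_j/\max\{\vol_i,\vol_j\}=V/M$.
\end{proof}

\begin{lemma}\label{lem:pipe}
If $s_i=1$ and $o_i\le D$ for all $i$, and $P:=\max_i(1+o_i)<M$, then $\OPT\le\frac V{M-P}+nD^2$.
\end{lemma}

\begin{proof}
Group the requests by output length. Serve the groups in increasing order of length, beginning each when the previous one has finished. In a group whose requests have volume $v$, put $\eta:=(M-P)/v$ and start the requests at offsets $\lfloor q/\eta\rfloor$ for $q=0,1,\dots$. Any $L$ consecutive integer times then contain at most $\eta L+1$ starts.

For $h=1,\dots,P$, a request of the group occupies at least $h$ units during some number $L_h$ of consecutive rounds, and $\sum_hL_h=v$. So in any round at most $\eta L_h+1$ requests occupy at least $h$ units. Summing over $h$, the memory in use is at most $\eta v+P=M$.

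There are at most $D$ groups, and each ends at most $D$ rounds after its last start. Thus a request preceded by requests of total volume $W$ completes by time $W/(M-P)+D^2$. These values $W$ sum to at most $V$.
\end{proof}

\section{Scheduling Algorithm and Theoretical Results}\label{sec:alg}

For $\alpha\ge1$, let $r(\alpha)$ be the solution $r\ge2$ of
\begin{equation}\label{eq:r}
\frac{r^2}2-r=\ln\frac{1+\alpha r}{1+r},\qquad\text{and put}\qquad\rho(\alpha):=\alpha\,r(\alpha).
\end{equation}
The left side minus the right side is nonpositive at $r=2$, and its derivative in $r$ is at least $r-1-1/r\ge\frac12$ for $r\ge2$. So the solution exists and is unique. It increases with $\alpha$, and $\rho(1)=2$. The argument of the logarithm lies in $[2\alpha/3,\alpha]$, which gives
\[
2\alpha\le\rho(\alpha)\le\alpha\big(1+\sqrt{1+2\ln\alpha}\big),\qquad\rho(\alpha)\sim\alpha\sqrt{2\ln\alpha}\quad(\alpha\to\infty).
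\]
Also $\rho(1.4)>3$, because at $\alpha=1.4$ and $r=15/7$ the two sides of~\eqref{eq:r} are $15/98<\ln(14/11)$.

Our first result limits every algorithm. It is proved in Appendix~\ref{app:hard}.

\begin{theorem}\label{thm:hard}
Let $k\ge1$ and $1/\alpha\le\varepsilon\le1/5$. On instances with equal prompts and headroom $k$, every deterministic algorithm has competitive ratio at least
\[
\Big(1+\frac1k-5\varepsilon\Big)\,\alpha\,r(\varepsilon\alpha).
\]
Every randomized algorithm has competitive ratio at least half of this value.
\end{theorem}

\xhdr{Algorithm \alg{} \cite{JJ}.} Number the requests so that $\po_1\le\dots\le\po_n$, breaking ties by any fixed rule. At each time $t=0,1,\dots$, examine the waiting requests in this order. When request $h$ is examined, let $S$ be the set of started and unfinished requests, including those just started at time $t$. Start $h$ if
\begin{equation}\label{eq:test}
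(s_h+t'-t)+\sum_{i\in S:\;t'\le p_i+\po_i}(s_i+t'-p_i)\le M\qquad\text{for all }t'=t+1,\dots,t+\po_h .
\end{equation}
Otherwise $h$ is \emph{rejected}, and no further request is examined at time $t$. The schedule is feasible because $o_i\le\po_i$, and it satisfies $0=p_1\le\dots\le p_n$.

For unequal prompts we keep test~\eqref{eq:test} but number the requests by nondecreasing predicted volume $s_i\po_i+\po_i(\po_i+1)/2$. Following~\cite{KQYZ}, we call this algorithm \svf{} (Smallest Volume First). For equal prompts it coincides with \alg.

We use one consequence of a rejection. If $h$ is rejected at time $t$, then there are a round $t'$ with $t<t'\le t+\po_h$ and a set $B\subseteq\{1,\dots,h-1\}$ of requests running in round $t+1$ such that
\begin{equation}\label{eq:block}
t'\le p_i+\po_i\ \text{ for all }i\in B,\qquad(s_h+t'-t)+\sum_{i\in B}(s_i+t'-p_i)\ge M+1 .
\end{equation}
The set $B$ is nonempty because $s_h+\po_h\le M$.

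The next proposition, also proved in Appendix~\ref{app:hard}, shows what an analysis of \alg{} can hope for.

\begin{proposition}\label{prop:tight}
For all $\alpha\ge1$ and $k\ge1$, the competitive ratio of \alg{} on instances with equal prompts and headroom $k$ is at least $\rho(\alpha)$.
\end{proposition}

We now state the two upper bounds. The first is sharp at $\alpha=1$, and the second is designed for larger errors.

\begin{theorem}\label{thm:two}
On every instance with equal prompts, $\TEL(\alg)\le2\alpha^2\cdot\OPT$. In particular, with exact predictions the competitive ratio of \alg{} is exactly $2$.
\end{theorem}

\begin{theorem}\label{thm:pred}
Consider an instance with headroom $k$. If the prompts are equal, let $\mathcal A=\alg$ and $\beta=\frac{k+1}k$. If the prompts are arbitrary and $k\ge2$, let $\mathcal A=\svf$ and $\beta=\frac k{k-1}$. Then
\[
\TEL(\mathcal A)\le\max\Big\{\beta\rho(\alpha),\ 1+\tfrac23\beta\rho(\alpha)\Big\}\cdot\OPT .
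\]
\end{theorem}

The maximum equals $\beta\rho(\alpha)$ whenever this is at least $3$, in particular whenever $k\le2$ or $\alpha\ge1.4$. Combining Theorem~\ref{thm:pred} with Proposition~\ref{prop:tight}, and with Theorem~\ref{thm:hard} for $\varepsilon=1/\ln\alpha$, gives the following.

\begin{corollary}\label{cor:tight}
Consider instances with equal prompts and headroom $k$.
\begin{enumerate}
\item For each $\alpha\ge1.4$, the competitive ratio of \alg{} tends to $\rho(\alpha)$ as $k\to\infty$.
\item As $\alpha\to\infty$, the ratio of \alg{} and the best ratio of any deterministic algorithm both equal $\big(1+\frac1k+o(1)\big)\,\alpha\sqrt{2\ln\alpha}$, uniformly in $k$.
\end{enumerate}
\end{corollary}

Both assumptions of Theorem~\ref{thm:pred} can be dropped together, at the cost of a constant factor. The proof is in Appendix~\ref{app:epochs}.

\begin{proposition}\label{prop:epochs}
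There is a deterministic algorithm that is $32\rho(\alpha)$-competitive on all instances.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:two}}

Let $s$ be the common prompt size. We compare both \alg{} and $\OPT$ with an auxiliary schedule on $M$ identical machines. Give request $j$ the \emph{width}
\[
w_j:=\min\{M,\ 2s+\po_j\}.
\]
The widths are nondecreasing and satisfy $s+\po_j\le w_j\le M$. The second copy of $s$ will pay for the prompt of a rejected request.

Let $Y_j:=w_1+\dots+w_j$, with $Y_0=0$. Replace request $j$ by $w_j$ \emph{pieces}, numbered $y=Y_{j-1}+1,\dots,Y_j$, each of length $d(y):=\po_j$. Put $d(y):=0$ for $y\le0$, and for integers $y\le Y_n$ define
\[
f(y):=d(y)+d(y-M)+d(y-2M)+\cdots,\qquad F_j:=\frac1{w_j}\sum_{y=Y_{j-1}+1}^{Y_j}f(y).
\]
Thus $f(y)$ is the completion time of piece $y$ when the pieces are dealt to the machines cyclically, and $F_j$ is the average over the pieces of request $j$. Both $d$ and $f$ are nondecreasing, and $f(y)-f(y-M)=d(y)$.

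\paragraph{Upper bound on the latency of \alg.}

\begin{lemma}\label{lem:UB}
Under \alg, every request $j$ satisfies $p_j+\po_j\le F_j$.
\end{lemma}

\begin{proof}
We use induction on $j$. The number $F_j-\po_j$ is the average of $f(y-M)$ over the pieces $y$ of request $j$, so it is nonnegative and nondecreasing in $j$. This settles the case $j=1$, where $p_1=0$, and the case $p_j=p_{j-1}$.

Suppose that $p_j>p_{j-1}$. Then $j$ is rejected at time $t=p_j-1$. Take $t'$ and $B$ from~\eqref{eq:block}, and set
\[
a:=\min B,\qquad W:=w_a+\dots+w_{j-1}=Y_{j-1}-Y_{a-1},\qquad x:=\max\{0,M-W\}.
\]
We claim that $t'-t\ge x+1$. This is clear if $x=0$. If $x>0$, then $W<M$, so $w_i=2s+\po_i$ for all $a\le i<j$. As $B$ is nonempty, \eqref{eq:block} gives
\[
M+1\le(t'-t)+s+\sum_{i\in B}(s+\po_i)\le(t'-t)+W,
\]
which is the claim. By the claim and the induction hypothesis,
\begin{equation}\label{eq:step}
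p_j=t+1\le t'-x\le p_a+\po_a-x\le F_a-x .
\end{equation}

To compare $F_a$ with $F_j$, we slide a window of $w_j$ pieces. For integers $z\le Y_{j-1}$ let
\[
G(z):=\frac1{w_j}\sum_{y=z+1}^{z+w_j}f(y).
\]
The function $G$ is nondecreasing, and $G(Y_{j-1}-M)=F_j-\po_j$. Since $w_j\ge w_a$ and $f$ is nondecreasing, $G(Y_{a-1})\ge F_a$. Since $w_j\le M$,
\[
G(z)-G(z-1)=\frac{f(z+w_j)-f(z)}{w_j}\le\frac{f(z+w_j)-f(z+w_j-M)}{w_j}=\frac{d(z+w_j)}{w_j}\le\frac{\po_j}{w_j}\le1 .
\]
Finally, $x\ge M-W$ gives $Y_{a-1}-x\le Y_{j-1}-M$. Together with~\eqref{eq:step}, these facts yield
\[
p_j\le F_a-x\le G(Y_{a-1})-x\le G(Y_{a-1}-x)\le G(Y_{j-1}-M)=F_j-\po_j.\qedhere
\]
\end{proof}

\paragraph{Lower bound on the latency of $\OPT$.}

\begin{lemma}\label{lem:LB}
We have $\sum_jF_j\le2\alpha^2\cdot\OPT$.
\end{lemma}

\begin{proof}
Let $\lambda:=2\alpha^2$. Fix an optimal schedule, with completion times $c_j^*$ and occupations $\mem_j(\cdot)$. At each real time $\tau$, process every piece of request $j$ at speed $\mem_j(\tau/\lambda)/w_j$. Each speed is at most $(s+o_j)/w_j\le1$, and by feasibility the speeds of all pieces sum to at most $M$. A piece of request $j$ receives no work after its \emph{deadline} $\lambda c_j^*$. In total it receives
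\[
\frac{\lambda\,\vol_j}{w_j}=\frac{\alpha^2o_j(2s+o_j+1)}{w_j}\ge\frac{\po_j(2s+\po_j)}{w_j}\ge\po_j
\]
units of work, which is at least its length.

Fix $q\le n$ and consider only the pieces of requests $1,\dots,q$. Sort their deadlines as $T_1\le\dots\le T_{Y_q}$, and put $T_y:=0$ for $y\le0$. For $1\le z\le Y_q$, consider the first $z$ pieces in this order. Up to time $T_{z-M}$ they receive at most $MT_{z-M}$ work. Afterwards only the pieces in positions $y>z-M$ receive work, at most $T_y-T_{z-M}$ each. So their total work is at most $\sum_{y=z-M+1}^zT_y$. Their total length is at least that of the $z$ shortest pieces. Hence
\[
\sum_{y=z-M+1}^{z}T_y\ \ge\ \sum_{y=1}^zd(y)\ =\sum_{y=z-M+1}^{z}f(y).
\]
Adding these inequalities over the positive values among $z=Y_q,\,Y_q-M,\,Y_q-2M,\dots$ gives
\[
\sum_{j\le q}w_j\,(\lambda c_j^*-F_j)\ge0 .
\]
Multiply by $1/w_q-1/w_{q+1}\ge0$, where $1/w_{n+1}:=0$, and sum over $q$. The coefficients telescope, leaving $\sum_j(\lambda c_j^*-F_j)\ge0$.
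\end{proof}

Since $c_j\le p_j+\po_j$, the two lemmas give $\TEL(\alg)\le2\alpha^2\cdot\OPT$. For $\alpha=1$, Proposition~\ref{prop:tight} supplies the matching lower bound $\rho(1)=2$. This proves Theorem~\ref{thm:two}.\qed

\subsection{Proof of Theorem~\ref{thm:pred}}

Define the true and predicted \emph{scales} of request $i$ by
\[
\ell_i:=\sqrt{o_i(2s_i+o_i+1)}=\sqrt{2\vol_i},\qquad\pl_i:=\sqrt{\po_i(2s_i+\po_i+1)} .
\]
Then $\ell_i\le\pl_i\le\alpha\ell_i$, and in both cases of the theorem $\pl_1\le\dots\le\pl_n$. Moreover,
\begin{equation}\label{eq:area}
(s_i+\po_i)\,o_i\le(2s_i+\po_i+1)\,o_i\le\ell_i\pl_i .
\end{equation}
Indeed, after squaring and cancelling, the second inequality reads $(2s_i+\po_i+1)o_i\le(2s_i+o_i+1)\po_i$, which holds because $o_i\le\po_i$.

\paragraph{Upper bound on the waiting times.}

\begin{lemma}\label{lem:wait}
Every request $j$ satisfies $p_j\le\frac\beta M\sum_{i<j}\ell_i\pl_i$.
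\end{lemma}

\begin{proof}
At each time $t<p_j$ some request $h\le j$ is rejected. In~\eqref{eq:block}, each of the $|B|+1$ terms is at most $M/k$, and their sum exceeds $M$. So the terms of $B$ sum to more than $\frac{k-1}kM$, and also $|B|\ge k$. If the prompts are equal, the term of $h$ is the smallest, since $p_i\le t$ for $i\in B$. The terms of $B$ then sum to more than $\frac{|B|}{|B|+1}M\ge\frac k{k+1}M$.

In both cases, the predicted peaks $s_i+\po_i$ of the requests $i<j$ running in round $t+1$ add up to at least $M/\beta$. Sum this over $t=0,\dots,p_j-1$. Request $i$ is counted at most $o_i$ times, so $p_jM/\beta\le\sum_{i<j}(s_i+\po_i)o_i$. Now apply~\eqref{eq:area}.
\end{proof}

\paragraph{The cost of sorting by predictions.}
Lemma~\ref{lem:wait} charges $\ell_i\pl_i$ to each pair $i<j$, whereas $V$ contains only $\frac12\min\{\ell_i,\ell_j\}^2$ for that pair. For a single pair the quotient can be as large as $2\alpha^2$. The next lemma shows that the quotient of the sums is much smaller.

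\begin{lemma}\label{lem:order}
Let $0<\pl_1\le\dots\le\pl_n$ and $\ell_i\le\pl_i\le\alpha\ell_i$ for all $i$. Then
\[
\sum_{i=1}^n\Big(n-i+\frac12\Big)\ell_i\pl_i\le\frac{\rho(\alpha)}4\sum_{i=1}^n\sum_{j=1}^n\min\{\ell_i,\ell_j\}^2 .
\]
\end{lemma}

We prove it by cutting the true scales at every level $x>0$. The following claim handles one level. We write $|E|$ for the Lebesgue measure of a set $E$ of reals.

\begin{claim}\label{cl:level}
Let $b>0$, let $m$ be a positive nonincreasing step function on $(0,L]$, and let $E\subseteq(0,L]$ be a finite union of intervals. Then
\[
\int_Eu\,m(u)\,du\le\frac b2|E|^2+\int_0^L\frac{u\,m(u)^2}{m(u)+b}\,du .
\]
\end{claim}

\begin{proof}
Let $\theta:=m/(m+b)$, a nonincreasing step function with values in $(0,1)$, and let $E^c:=(0,L]\setminus E$. We have $m-\frac{m^2}{m+b}=b\theta$ and $\frac{m^2}{m+b}=\frac{b\theta^2}{1-\theta}$. So the claim is equivalent to
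\begin{equation}\label{eq:theta}
0\le\frac{|E|^2}2-\int_Eu\theta\,du+\int_{E^c}\frac{u\theta^2}{1-\theta}\,du .
\end{equation}
Let $e(u):=|E\cap(0,u]|$, write $z_+:=\max\{z,0\}$, and consider the potential
\[
\Psi(u):=\frac{\big(u\theta(u)-e(u)\big)_+^2}{2\,(1-\theta(u))}.
\]
It is nonnegative and tends to $0$ as $u\downarrow0$. The expression is nondecreasing in $\theta$, so $\Psi$ can only jump downward. On an interval where $\theta$ and the indicator $\mathbf 1_E$ are constant,
\[
\Psi'=(u\theta-e)_+\cdot\frac{\theta-\mathbf 1_E}{1-\theta}.
\]
This is at most $e-u\theta$ on $E$, and at most $u\theta^2/(1-\theta)$ on $E^c$. Integrating these bounds, and using $\Psi(L)\ge0$ and $\int_Ee(u)\,du=|E|^2/2$, gives~\eqref{eq:theta}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
Write $r=r(\alpha)$. Lay the requests on $(0,n]$ in reverse order: for $y\in(n-i,n-i+1]$ put $m(y):=\pl_i/\alpha$ and $\ell(y):=\ell_i$. Then $m$ is nonincreasing and $m\le\ell\le\alpha m$. For $x>0$ define
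\[
N(x):=|\{y:\ell(y)>x\}|,\qquad R(x):=|\{y:m(y)>x\}|,\qquad E_x:=\{y:m(y)\le x<\ell(y)\},
\]
so that $N(x)=R(x)+|E_x|$. The left side of the lemma equals $\alpha\int_0^ny\,m\ell\,dy$, and the double sum on the right equals $\int_0^\infty2xN(x)^2\,dx$. So we must show that
\begin{equation}\label{eq:goal}
\int_0^ny\,m\ell\,dy\le\frac r2\int_0^\infty xN(x)^2\,dx .
\end{equation}
Let $Q:=\int_0^ny\,m^2\,dy$. Since $\{y:m(y)>x\}=(0,R(x)]$, Fubini's theorem gives
\begin{equation}\label{eq:layers}
Q=\int_0^\infty xR(x)^2\,dx,\qquad\int_0^ny\,m\ell\,dy=Q+\int_0^\infty\!\!\int_{E_x}y\,m\,dy\,dx .
\end{equation}

Fix $x$. The set $E_x$ lies in $J_x:=\{y:m(y)\le x<\alpha m(y)\}=(R(x),R(x/\alpha)]$. On this interval write $y=R(x)+u$, and note that $m\le x$ and $u\le y$. Claim~\ref{cl:level} with $b=rx$ yields
\begin{align*}
\int_{E_x}y\,m\,dy&\le xR(x)|E_x|+\frac{rx}2|E_x|^2+\int_{J_x}\frac{y\,m^2}{m+rx}\,dy\\
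&\le\frac{rx}2\big(N(x)^2-R(x)^2\big)+\int_{J_x}\frac{y\,m^2}{m+rx}\,dy,
\end{align*}
where the second step uses $r\ge1$. Now integrate over $x$. By~\eqref{eq:r}, the last term contributes
\[
\int_0^ny\,m^2\int_{m}^{\alpha m}\frac{dx}{m+rx}\,dy=\frac Qr\ln\frac{1+\alpha r}{1+r}=\Big(\frac r2-1\Big)Q .
\]
Substituting into~\eqref{eq:layers},
\[
\int_0^ny\,m\ell\,dy\le Q+\frac r2\int_0^\infty xN(x)^2\,dx-\frac r2Q+\Big(\frac r2-1\Big)Q .
\]
The multiples of $Q$ cancel, and~\eqref{eq:goal} follows.
\end{proof}

\paragraph{Comparison with $\OPT$.}
Write $\rho=\rho(\alpha)$. Since $\sum_{i,j}\min\{\ell_i,\ell_j\}^2=4V$, Lemma~\ref{lem:order} implies
\begin{equation}\label{eq:pairs}
\sum_{j=1}^n\sum_{i<j}\ell_i\pl_i\le\rho V .
\end{equation}
By Lemma~\ref{lem:wait}, inequality~\eqref{eq:pairs} and Lemma~\ref{lem:busy},
\[
\TEL(\mathcal A)=\sum_jp_j+\sum_jo_j\le\beta\rho\,\frac VM+\sum_jo_j\le\beta\rho\cdot\OPT+\Big(1-\frac{\beta\rho}3\Big)\sum_jo_j .
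\]
If $\beta\rho\ge3$, the last term is nonpositive. Otherwise $\sum_jo_j\le\OPT$ gives the bound $(1+\frac23\beta\rho)\,\OPT$. This proves Theorem~\ref{thm:pred}.\qed

\section{Discussion}\label{sec:conclusion}

For simultaneous arrivals and equal prompts, \alg{} is much better than its first analysis suggested. With exact predictions, its worst case is the factor $2$ that it already loses on identical requests. As the prediction error grows, it is asymptotically the best deterministic non-preemptive algorithm.

Three constants remain undetermined. For $1<\alpha<1.4$, our bounds place the large-headroom ratio of \alg{} between $\rho(\alpha)$ and $\min\{2\alpha^2,\max\{\rho(\alpha),1+\frac23\rho(\alpha)\}\}$. For arbitrary prompts and exact predictions, the large-headroom ratio of \svf{} lies between $2$ and $7/3$. For randomized algorithms, the leading constant as $\alpha\to\infty$ is known only within a factor of $2$.

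The value $2$ is tight for \alg, and we do not claim that other algorithms with exact predictions cannot beat it. Some restriction on arrivals is also necessary. With adversarial arrival times, deterministic algorithms have ratio $\Omega(\sqrt n)$ already for equal prompts~\cite{JJ}, and the optimal deterministic ratio is $\Theta(n)$ in general~\cite{DA}.

\appendix
\section{Appendix for Section~\ref{sec:alg}}

\subsection{Proofs of Theorem~\ref{thm:hard} and Proposition~\ref{prop:tight}}\label{app:hard}

\xhdr{The instances.} Let $g:[0,1]\to[0,1]$ be nonincreasing and equal to $1$ on $[0,1/\alpha]$. Take positive integers $K$ and $D$, and a multiple $n$ of $K$. All $n$ requests have prompt size $1$ and prediction $D$. The output lengths lie in $\{1,\dots,D\}$, and the number of requests of length at least $u$ is
\[
N_u:=K\Big\lfloor\frac nK\,g\Big(\frac{u-1}D\Big)\Big\rfloor,\qquad u=1,\dots,D .
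\]
The predictions are valid: if some request has length $o<D$, then $N_{o+1}<n$, so $o/D>1/\alpha$.

Let $o_{(1)}\ge\dots\ge o_{(n)}$ be the sorted lengths. Then
\[
\sum_i(n-i)\,o_{(i)}=\sum_u\Big(nN_u-\frac{N_u(N_u+1)}2\Big),\qquad V=\frac12\sum_u(1+u)N_u^2 .
\]
Put $I_1(g):=\int_0^1(2g-g^2)\,dx$ and $I_2(g):=\int_0^1xg^2\,dx$. Letting first $n\to\infty$ and then $D\to\infty$, convergence of Riemann sums gives
\begin{equation}\label{eq:limits}
\frac{\sum_i(n-i)\,o_{(i)}}{n^2D}\to\frac{I_1(g)}2,\qquad\frac V{n^2D^2}\to\frac{I_2(g)}2,\qquad\frac{\sum_io_i}{nD}\to\int_0^1g\,dx\ge\frac{I_1(g)}2 .
\end{equation}

\begin{claim}\label{cl:K}
Let $P:=\max_i(1+o_i)$, and let $M$ depend on $D$ but not on $n$. Suppose that $M-P\ge(\gamma-o(1))KD$ as $D\to\infty$, uniformly in $n$, for some $\gamma>0$. Suppose also that an algorithm never runs more than $K$ requests in one round on these instances. Then its competitive ratio is at least $\gamma I_1(g)/I_2(g)$ if it is deterministic, and at least half of this if it is randomized.
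\end{claim}

\begin{proof}
Number the requests in the order in which they are started, breaking ties by their labels. Requests $1,\dots,j-1$ complete by time $p_j+D$, so $K(p_j+D)\ge\sum_{i<j}o_i$. Summing over $j$, the total latency is at least
\[
\frac1K\sum_i(n-i)\,o_i-nD .
\]
By Lemma~\ref{lem:pipe}, $\OPT\le V/(M-P)+nD^2$ for every assignment of the lengths to the requests.

Against a deterministic algorithm, give the $i$th started request the length $o_{(i)}$. This defines a fixed instance, because the decisions up to and including the start of a request do not depend on its length. The first two limits in~\eqref{eq:limits} give the bound.

Against a randomized algorithm, assign the lengths by a uniformly random permutation and condition on the algorithm's coins. The identity of the next request to start is determined by the lengths of the requests started before it. Its length is therefore uniform among the unused ones, and the $i$th started request has expected length $\frac1n\sum_jo_j$. Hence $\mathbb E\sum_i(n-i)o_i=\frac{n-1}2\sum_jo_j$. The last two limits in~\eqref{eq:limits} give half of the deterministic bound on average over the assignments, and thus for at least one assignment.
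\end{proof}

\xhdr{The worst profile.} Write $r=r(\alpha)$ and $\rho=\rho(\alpha)$. Let $g_\alpha(x):=1$ for $x\le1/\alpha$, and $g_\alpha(x):=1/(1+\rho x)$ for $x>1/\alpha$. By~\eqref{eq:r},
\[
I_1(g_\alpha)-\rho I_2(g_\alpha)=\frac1\alpha-\frac\rho{2\alpha^2}+\int_{1/\alpha}^1\frac{dx}{1+\rho x}=\frac1\rho\Big(r-\frac{r^2}2+\ln\frac{1+\alpha r}{1+r}\Big)=0 .
\]
Thus $I_1(g_\alpha)/I_2(g_\alpha)=\rho(\alpha)$ for every $\alpha\ge1$.

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Take $g=g_\alpha$, any $K\ge\max\{k,2\}$, and $M=K(D+1)$. These instances have headroom $k$. Assign the lengths in nonincreasing order along the list of \alg. As every $N_u$ is a multiple of $K$, the list splits into blocks of $K$ requests of equal length.

Whenever the worker is empty, say at time $p$, \alg{} starts the next block. That block is predicted to fill the memory in round $p+D$. So every further request fails test~\eqref{eq:test} until the block completes, and then the worker is empty again. Hence at most $K$ requests run at once under this assignment, which is the only assignment used in the deterministic part of Claim~\ref{cl:K}. Since $P\le D+1$, we may take $\gamma=1-1/K$. The ratio is therefore at least $(1-1/K)\rho(\alpha)$, and $K$ is arbitrarily large.
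\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $g(x):=g_{\varepsilon\alpha}(x/\varepsilon)$ for $x\le\varepsilon$, and $g(x):=0$ otherwise. Then $g=1$ on $[0,1/\alpha]$, all output lengths are at most $\varepsilon D+1$, and a change of variables gives
\[
\frac{I_1(g)}{I_2(g)}=\frac{\rho(\varepsilon\alpha)}\varepsilon=\alpha\,r(\varepsilon\alpha).
\]
Let $K$ be the least integer with $(K+1)(1-\varepsilon)>k$, so that $K\ge k$. Let $M:=\lfloor(K+1)(1-\varepsilon)D\rfloor$. For large $D$ the instances have headroom $k$.

We show that no algorithm runs $K+1$ requests at once on these instances. For fixed $n$, $D$ and $M$ there are finitely many choices of output lengths. So almost every fixing of the coins gives a deterministic algorithm that is feasible for all of them, and it suffices to treat such an algorithm.

Suppose that $K+1$ requests run in round $t+1$. Their start times $p_i$ lie in $[t-\varepsilon D,\,t]$; let $p$ be the earliest. Change their lengths to $D$. The predictions remain valid. None of these requests had completed by time $t$, so the algorithm starts them at the same times as before. All of them now run in round $p+D$, and each occupies $1+p+D-p_i>(1-\varepsilon)D$ units there. The total exceeds $M$, a contradiction.

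Since $P\le\varepsilon D+2$, Claim~\ref{cl:K} applies with
\[
\gamma=\frac{(K+1)(1-\varepsilon)-\varepsilon}K\ge1+\frac1K-3\varepsilon .
\]
If $K>k$, then $(k+1)(1-\varepsilon)\le k$, so $\varepsilon\ge\frac1{k+1}\ge\frac1{2k}$. Thus $\gamma\ge1+\frac1k-5\varepsilon$ whether $K=k$ or $K>k$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:epochs}}\label{app:epochs}

\begin{proof}
As in~\cite{FLYZ}, we alternate between classes of requests in stages of doubling length, but here no request is ever interrupted. Number the requests by predicted volume. Call request $i$ \emph{wide} if $s_i+\po_i>M/2$, and \emph{narrow} otherwise.

The algorithm runs stages $L=1,2,4,\dots$. Stage $L$ has a narrow half followed by a wide half, each lasting $2L$ rounds, so it ends before time $8L$. At the first $L$ decision times of a half, run \svf{} on the waiting requests of that class with $\po_i\le L$. Start nothing during the rest of the half. The worker is empty at the end of each half, so the schedule is feasible.

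Suppose that $\po_j\le L$ and that request $j$ is still waiting after stage $L$. At each of the first $L$ decision times of its half, some request $h\le j$ of its class is rejected. The set $B$ in~\eqref{eq:block} then satisfies $\sum_{i\in B}(s_i+\po_i)>M/2$. In the narrow half this holds because the term of $h$ is at most $M/2$. In the wide half it holds because $B$ contains a wide request. Summing over these $L$ times and using~\eqref{eq:area},
\[
L\le X_j:=\frac2M\sum_{i<j}\ell_i\pl_i .
\]
Consequently, if $j$ starts in stage $L$, then $L=1$ or $L/2\le\max\{\po_j,X_j\}$. In both cases $c_j\le8L\le16(\po_j+X_j)$. By~\eqref{eq:pairs}, the bound $\rho(\alpha)\ge2\alpha$ and Lemma~\ref{lem:busy},
\[
\sum_jc_j\le32\rho(\alpha)\frac VM+16\alpha\sum_jo_j\le32\rho(\alpha)\Big(\frac VM+\frac13\sum_jo_j\Big)\le32\rho(\alpha)\cdot\OPT.\qedhere
\]
\end{proof}

\end{document}
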